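# On the Optimal Topology Awareness of Fixed-Dimensional Node Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) represents each node by a vector of fixed dimension $d$. Its topology awareness can be measured by how much this representation distorts the shortest-path distance. We determine the best possible worst-case distortion, up to a constant factor, in every fixed dimension. Every connected unweighted graph on $n$ nodes embeds into $\mathbb R^d$ with distortion $O_d(n^{1/\lceil d/2\rceil})$, and some bounded-degree graphs require this much. In three dimensions the answer is $\Theta(\sqrt n)$. The classical upper bound, proved by Matoušek in 1990, is $O(n^{2/d}\log^{3/2}n)$. For graphs, our result improves it by a power of $n$ in every odd dimension $d\ge3$ and removes the logarithm in every even dimension $d\ge4$. No subpolynomial factor is lost. The theorem extends to all structural measures whose balls grow at least polynomially.

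## 1 Introduction

Node-level learning usually has two steps. An encoder, such as a GNN, maps the nodes of a graph to $\mathbb R^d$, and a read-out function predicts labels from the resulting vectors. The read-out can use only the structure that survives the first step.

Su and Wu [1] measure the surviving structure by the metric distortion $\alpha$ of the encoder. In their framework, the generalization gap of a test subgroup is bounded in terms of $\alpha$ times its distance to the training set. The same parameter sets the threshold in their comparison of subgroups. They treat $\alpha$ as given, and list the mechanisms that reduce it as a topic for future work. This leaves a basic question: **how small can the distortion be, for $n$ nodes and $d$ dimensions?**

The question is also a classical one in metric geometry. Matoušek [2] placed the worst-case distortion of $n$-point metrics in $\mathbb R^d$ between
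$$\Omega\big(n^{1/\lceil d/2\rceil}\big)\qquad\text{and}\qquad O\big(n^{2/d}\log^{3/2}n\big).$$
For $d=3$ the two exponents are $1/2$ and $2/3$. The upper bound comes from a random projection, while the lower bound is topological.

We answer the question for graphs. Our contributions are the following.

1. We prove that the optimal worst-case distortion of $n$-node graphs in $\mathbb R^d$ is $\Theta_d(n^{1/\lceil d/2\rceil})$ for every $d$ (Theorem 1).
2. We prove the upper bound for every structural measure that satisfies a weak growth condition (Theorem 2). For arbitrary metrics, the only further cost is an arbitrarily small power of the aspect ratio (Corollary 1).
3. We deduce the exact order of the Lipschitz constant that a $d$-dimensional encoder and its read-outs need in order to represent all Lipschitz targets (Corollary 2).

## 2 Related Work

### 2.1 Topology Awareness and Generalization of GNNs

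Position-aware GNNs [3] use Bourgain's embedding [4] to retain distances, with a dimension that grows with the graph. Ma, Deng and Mei [5] relate subgroup accuracy to distance from the training set, and Su and Wu [1] bring distortion into this relation. We study the limit that the output dimension imposes on every architecture.

### 2.2 Embeddings in Fixed Dimension

The closest earlier work is Matoušek's [2]. See [6] for a restatement and for hardness results, and [7] for a survey of dimension reduction. Better exponents are known for special classes. These include trees [8], ultrametrics [9], and unweighted outerplanar graphs in the plane [10]. We know of no published bound with exponent below $2/d$ for all graphs in odd dimension $d\ge3$.

### 2.3 Origins of the Techniques

Cutting along light shells, so that no point lies in $k$ cuts, follows the ideas behind network decompositions [11] and bounds on Uryson width [12]. Sorting points by the mass of their neighbourhoods is familiar from measured descent [13].

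Our embedding first spreads points at random and then removes the remaining collisions at a finer scale. This two-step scheme is due to Gromov and Guth [14], who generalized work of Kolmogorov and Barzdin. Multiscale embeddings built with the local lemma appear in [15,16]. The final packing step is a variant of the layout of ultrametrics in [9].

The main new ingredient is an auxiliary metric that makes these tools apply to an arbitrary graph. Its losses depend only on the current scale, and never on $n$.

## 3 Framework

### 3.1 Preliminaries

A *structural measure* is a metric $\operatorname{dist}$ on a finite node set $V$ with at least two nodes. The main example is the shortest-path distance of a connected unweighted graph. We write $B(x,r)$ for a closed ball and $\operatorname{diam}$ for the diameter of $V$. The *aspect ratio* is the diameter divided by the smallest positive distance.

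A set is *$t$-separated* if its pairwise distances exceed $t$. A *$t$-net* is a maximal $t$-separated set.

An *encoder* is any map $\mathcal M:V\to\mathbb R^d$. Lower bounds for encoders apply to every GNN with output dimension $d$. Conversely, with one-hot node features, a single linear self-update realizes any encoder on a given graph.

### 3.2 Topology Awareness

**Definition 1 (distortion).** An encoder has distortion at most $\alpha$ if, after rescaling,
$$\operatorname{dist}(x,y)\le\|\mathcal M(x)-\mathcal M(y)\|_2\le\alpha\operatorname{dist}(x,y)\qquad\text{for all }x,y\in V.$$

**Definition 2 (optimal topology awareness).** Let $\alpha_d(n)$ be the least $\alpha$ such that every connected unweighted $n$-node graph has an encoder into $\mathbb R^d$ with distortion at most $\alpha$.

## 4 Main Results

We state the results here and prove them in the appendices.

### 4.1 The Exact Order of the Optimal Distortion

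**Theorem 1.** For every $d\ge1$ there are constants $c_d,C_d>0$ such that, for all $n\ge2$,
$$c_d\,n^{1/\lceil d/2\rceil}\le\alpha_d(n)\le C_d\,n^{1/\lceil d/2\rceil}.$$
The lower bound holds for graphs whose degrees are bounded in terms of $d$.

Dimensions $2k-1$ and $2k$ are therefore equally powerful in the worst case, up to a constant. The lower bound is Matoušek's argument, adapted to graphs. The upper bound is the new part, and it follows from the next theorem.

### 4.2 General Structural Measures

**Theorem 2.** Let $k\ge2$ be an integer and let $0<\eta\le1$. Let $(V,\operatorname{dist})$ be a finite metric space whose positive distances are at least $1$. Suppose that there are weights $\mu(x)\ge1$, of total $n$, such that
$$\mu(B(x,r))\ge r^\eta\qquad\text{for all }x\in V\text{ and }1\le r\le\operatorname{diam}.\tag{1}$$
Then $V$ embeds into $\mathbb R^{2k-1}$ with distortion at most $C(k,\eta)\,n^{1/k}$.

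Condition (1) is only a lower bound on growth. It allows large degrees and expanders.

**Corollary 1.** For all $d\ge3$ and $\eta>0$, every $n$-point metric of aspect ratio $\Phi$ embeds into $\mathbb R^d$ with distortion $O_{d,\eta}(n^{1/\lceil d/2\rceil}\Phi^\eta)$.

## 5 A Case Study on Shortest-Path Distance

The table compares Theorem 1 with the general upper bound of [2].

| Dimension | Upper bound of [2] | True order for graphs |
|---|---|---|
| 3 | $n^{2/3}\log^{3/2}n$ | $n^{1/2}$ |
| 4 | $n^{1/2}\log^{3/2}n$ | $n^{1/2}$ |
| 5 | $n^{2/5}\log^{3/2}n$ | $n^{1/3}$ |
| 6 | $n^{1/3}\log^{3/2}n$ | $n^{1/3}$ |

To connect these rates with prediction, call $y:V\to\mathbb R$ a *target* if it is $1$-Lipschitz for the shortest-path distance.

**Corollary 2.** Every connected $n$-node graph has an encoder $\mathcal M$ into $\mathbb R^d$ with the following properties, where $\alpha=C_d\,n^{1/\lceil d/2\rceil}$.

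1. Every target equals $g\circ\mathcal M$ for a read-out $g$ with $\operatorname{Lip}(g)\operatorname{Lip}(\mathcal M)\le\alpha$.
2. For every target and every nonempty training set $V_0$, nearest-neighbour prediction in the embedding has error at most $\alpha\operatorname{dist}(x,V_0)$ at every node $x$.

On some $n$-node graph, no encoder has the first property with $\alpha<c_d\,n^{1/\lceil d/2\rceil}$.

Thus one encoder, chosen before any labels are seen, serves all training sets and all structural subgroups.

## 6 Conclusion and Discussion

We have determined, up to constants, how well $d$ coordinates can preserve the distances of an $n$-node graph in the worst case. The obstruction found by Matoušek is the strongest one. Expansion, large degrees and interactions between scales force no further loss.

### 6.1 Limitations and Future Work

For arbitrary weighted metrics we do not remove the factor $\Phi^\eta$ in Corollary 1. Our constants are very large. The results concern which encoders exist, and do not show that training finds them.

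## Appendix A. Proof of Theorem 1

Put $k=\lceil d/2\rceil$.

**Upper bound.** In a connected graph, $|B(x,r)|\ge\min(n,\lfloor r\rfloor+1)$. For $k\ge2$, apply Theorem 2 with $\mu\equiv1$ and $\eta=1$. For $k=1$, map each node to the time of its first visit in a depth-first tour of a spanning tree. This map is noncontracting and $2n$-Lipschitz.

**Lower bound.** We use the van Kampen–Flores theorem [17]: every continuous map from the $k$-skeleton of a $(2k+2)$-simplex to $\mathbb R^{2k}$ identifies two points in disjoint faces.

Fix an integer $m>k+2$. Let $K$ consist of the nonnegative vectors in $\mathbb R^{2k+3}$ with sum $m$ and at most $k+1$ nonzero entries. The nodes are the integer points of $K$, and two nodes are adjacent when their $\ell_1$-distance is $2$. This graph is connected, has bounded degree, and has $O_k(m^k)$ nodes.

Clearly $\operatorname{dist}(x,y)\ge\|x-y\|_1/2$. If the supports of $x$ and $y$ meet, then also $\operatorname{dist}(x,y)\le\|x-y\|_1$. To see this, move the mass of $x$ outside the support of $y$ to a common coordinate, and then move within the face of $y$.

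Let $\mathcal M$ be noncontracting and $\alpha$-Lipschitz. For $z\in K$, let $\bar{\mathcal M}(z)$ be the average of the vectors $\mathcal M(x)$ with weights $\max(0,k+2-\|z-x\|_1)$. Rounding $z$ within its face shows that some weight is positive, so $\bar{\mathcal M}$ is continuous. It lies within $(2k+4)\alpha$ of $\mathcal M(x)$ whenever $x$ has positive weight.

Take $z,z'$ in disjoint faces with the same image, and nodes $x,x'$ of positive weight for them. Then
$$m-k-2\le\operatorname{dist}(x,x')\le(4k+8)\alpha.$$
For large $n$, choose $m=\Theta_k(n^{1/k})$ and attach a path to obtain exactly $n$ nodes. Small $n$ is covered by $\alpha\ge1$. ∎

## Appendix B. Proof of Theorem 2

Put $d=2k-1$ and $D=n^{1/k}$. We use the maximum norm on all coordinate spaces, which changes only the final constant.

**Outline of the proof.**

1. We cover $V$ by balls at many scales, and choose shells around them that rarely overlap $k$ at a time.
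2. From the shells we build a pseudometric $\rho\le6\operatorname{dist}$ that detects all distances much larger than $D$.
3. We show that $\rho$ has packing exponent below $d$ at all large scales. In certain windows of scales, the exponent is at most $k-1$.
4. Since $2(k-1)<d$, collisions can be removed in these windows. This gives a Lipschitz map to $\mathbb R^d$ that separates distant nodes.
5. We scale this map by a multiple of $D$ and separate the remaining pairs inside cubes of side $O(D)$.

### B.1 Parameters

Choose constants in the following order.

- Put $c=1/(32k^2)$ and $\varepsilon=c^2\eta/(1000k^2)$.
- Put $\kappa=(1/k+\varepsilon)^{-1}$, $g=\varepsilon^2/(8d)$ and $N=\lceil11/\varepsilon\rceil$. Then $1\le\kappa\le k-\varepsilon$.
- Choose an integer $J$ so large that $\zeta=(N+1)/(J\varepsilon)$ and $\delta=(k+1)\zeta$ satisfy $\delta\le g/(10d)$. Put $H=12J$ and $\Lambda=4(H+4)$.
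- Choose a sufficiently large integer $q_1$.

All of these depend only on $k$ and $\eta$. In this appendix, constants in $O(\cdot)$ do not depend on $q_1$, whereas constants written $C$ may.

*Stage* $s\ge1$ has the parameters
$$q_s=q_1^{2^{s-1}},\qquad R_s=q_s^J,\qquad\beta_s=R_s^{12\varepsilon},\qquad M_s=\lceil\beta_s^{4k^2}\rceil\le R_s^{49k^2\varepsilon}.$$
Thus $R_{s+1}=R_s^2$ and $q_s^{N+1}=R_s^{\zeta\varepsilon}\le R_s^{\varepsilon/2}$. We stop at the first stage with $R_s>2n\operatorname{diam}$, and omit the subscript $s$ when the stage is clear. Put $D'=R_1D$.

### B.2 Choosing the Shells

A *family* is a triple $F=(s,i,\ell)$, where $s$ is a stage, $i$ is odd, $|i|\le2J$, and $0\le\ell\le J$. Its radius and weight bound are
$$v=Dq^i\Lambda^{-\ell},\qquad W=2nq^{-\ell}.$$
Since $i$ is odd, distinct pairs $(s,i)$ give distinct powers $q_s^i$ of $q_1$. Hence the radii of distinct families differ by a factor of at least $\Lambda$. Moreover, families with the same $(s,i)$ are consecutive in order of radius.

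A family is *used* if
$$v\le\operatorname{diam}\qquad\text{and}\qquad v/W^{1/k}\ge R^c.\tag{2}$$

We process the families by decreasing radius while updating node weights, which start at $\mu$. Let $\omega_F$ denote the weights just before $F$, and $\omega$ the final weights. A node $x$ is *eligible* for $F$ if
$$\omega_F(B(x,v))\ge\frac W{2q}\qquad\text{and}\qquad\omega_F(B(x,\Lambda v))\le W.$$

For an unused family we do nothing. For a used family, we choose a $2v$-net of the eligible nodes as its *centres*. Put $L=\lfloor W^{1/k}/\beta\rfloor$. For each centre $p$ and each *depth* $j=0,\dots,H$ in turn, we do the following.

1. Divide $[(j+2)v,(j+3)v)$ into $L$ equal half-open intervals. Each interval defines the set of nodes whose distance from $p$ lies in it.
2. Select the set of least current weight. Call it the *shell* of $(p,j)$.
3. Multiply the weights in this shell by $W^{1/k}/\beta^2$.

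If a centre exists, then $W\ge1$, so (1) and (2) give $W\ge v^\eta\ge R^{c\eta}\ge\beta^{2k}$. Hence $L\ge1$ and weights never decrease.

The *wall* of a shell is the open middle third of its interval. Its length is
$$w=\frac v{3L}\ge\frac{\beta v}{3W^{1/k}}\ge R^c.\tag{3}$$

**Lemma 1.** While $F$ is processed, the weight of any ball $B(x,r)$ increases by at most $q^{-2}\omega_F(B(x,r+\Lambda v/4))$. Consequently,
$$\omega(V)\le2n,\qquad\omega(B(x,r))\le2\,\omega_F(B(x,r+\Lambda v/2)).$$
In particular, each shell of $F$ has final weight at most $2W$, and $F$ has at most $4qn/W\le2qR$ centres.

*Proof.* We use induction over the shell selections. As long as the first claim holds, the ball $B(p,\Lambda v/4)$ around a centre has current weight at most $2W$. The next selection at $p$ therefore adds at most
$$\frac{2W}L\cdot\frac{W^{1/k}}{\beta^2}\le\frac{4W}\beta\le\frac{8q}\beta\,\omega_F(B(p,v)).$$
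If a shell of $p$ meets $B(x,r)$, then $B(p,v)\subseteq B(x,r+\Lambda v/4)$. The balls $B(p,v)$ are disjoint, and $8(H+1)q/\beta\le q^{-2}$. This proves the first claim.

Now iterate over the families. The product of all factors $1+q^{-2}$ is at most $2$, and the radii from $F$ onward sum to at most $2v$. This gives the displayed bounds. The last two claims follow from eligibility. ∎

**Lemma 2.** For every $x\in V$ and $1/2\le t\le\operatorname{diam}$, at least one of the following holds.

- **(a)** The node $x$ is within $2v$ of a centre of a used family with $tR^{-4\varepsilon}\le v\le tR^{-3\varepsilon}$ and $t/D\le R$.
- **(b)** We have $t<D'$ and $\omega(B(x,t/2))\ge C^{-1}n(t/D)^{k+1/3}$.

*Proof.* Put $T=\max(t/D,D/t)$. At each stage with $R\ge T$, choose an odd $i$ with
$$tR^{-3\varepsilon}q^{-2}\le Dq^i\le tR^{-3\varepsilon}.$$
Then $|i|\le2J$, and the families $(s,i,\ell)$ have radii in $[2tR^{-4\varepsilon},tR^{-3\varepsilon}]$.

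For $\ell=0$, the upper condition for eligibility holds at $x$. Suppose it holds at some $\ell$ but $x$ is not eligible. By Lemma 1, after this family the ball $B(x,v)$ has weight at most
$$W/(2q)+W/q^2\le W/q.$$
This is the upper condition at $\ell+1$. If $x$ is eligible for none of the $J+1$ families, the last such bound and Lemma 1 give
$$\omega(B(x,tR^{-4\varepsilon}))\le n/R.\tag{4}$$
At the last stage, (4) is impossible because $\omega(x)\ge1$.

Take the first stage $s$ with $R\ge T$ at which $x$ is eligible for one of these families, and fix that family. Then
$$s=1,\qquad\text{or}\qquad R<T^2,\qquad\text{or}\qquad W\le nR^{-1/3}.\tag{5}$$
Indeed, if the first two alternatives fail, then (4) holds at stage $s-1$. Its ball has radius $tR^{-2\varepsilon}\ge v$, so $W/(2q)\le nR^{-1/2}$.

If the family is used, (a) holds. Otherwise the second condition in (2) fails, and so
$$(t/D)(n/W)^{1/k}\le R^{c+4\varepsilon}\le R^{2c}.\tag{6}$$
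Suppose $t\ge D'$. The first two alternatives in (5) give $t/D\ge R^{1/2}$, and the third gives $(n/W)^{1/k}\ge R^{1/(3k)}$. Each contradicts (6).

Thus $t<D'$. In all three cases $R\le C(D/t)^{4k}$, where the third case uses (6). Applying (6) once more,
$$\omega(B(x,t/2))\ge\frac W{2q}\ge n(t/D)^kR^{-1/(12k)}\ge C^{-1}n(t/D)^{k+1/3}.\qquad∎$$

For a shell $b$ of stage $s$, let $Z_b$ be the set of its nodes that lie in at least $k-1$ other shells of stages at most $s$.

**Lemma 3.** $\mu(Z_b)\le M_s$.

*Proof.* Take $y\in Z_b$ and $k$ such shells containing it, including $b$. Let $G$ be the geometric mean of their weight bounds, $W_{\min}$ the smallest bound, and $W_b$ the bound for $b$. With $\beta=\beta_s$, the weight updates and Lemma 1 give
$$\mu(y)\,G\,\beta^{-2k}\le\omega(y)\le2W_{\min}.$$
We have $\mu(y)\ge1$ and $G\ge W_b^{1/k}W_{\min}^{1-1/k}$. Hence $W_b\le(2\beta^{2k})^kW_{\min}\le(2\beta^{2k})^kG$, and so
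$$\mu(y)\le2^k\beta^{2k^2+2k}\,\omega(y)/W_b.$$
Sum over $y$ and use $\omega(Z_b)\le2W_b$. ∎

Divide the wall of $b$ into $2M$ equal open intervals. Since $|Z_b|\le M$, at least $M$ of them contain no distance from the centre to a node of $Z_b$. Call these intervals *clean*.

### B.3 The Auxiliary Pseudometric

We group the centres by their positions under one projection.

**Lemma 4.** There is a $1$-Lipschitz map $\pi:V\to\mathbb R^N$ such that $\|\pi(p)-\pi(p')\|\ge R_s^{-\varepsilon}\operatorname{dist}(p,p')$ for all stages $s$ and all centres $p,p'$ of stage $s$.

*Proof.* By [2], every $m$-point metric embeds into $\mathbb R^N$ with distortion $O_N(m^{2/N}\log^{3/2}m)$. Stage $s$ has at most $R_s^2$ centres. They therefore have a $1$-Lipschitz embedding $\pi_s$ that contracts distances by at most $R_s^{5/N}$. Extend each coordinate to a $1$-Lipschitz function on $V$.

Put $\pi=\sum_s2^{-s}G_s\pi_s$, where the $N\times N$ matrices $G_s$ have independent entries uniform in $[-1/N,1/N]$. This map is $1$-Lipschitz.

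Fix two centres of stage $s$. Condition on everything except the column of $G_s$ that multiplies a largest coordinate of $\pi_s(p)-\pi_s(p')$. This shows that
$$\|\pi(p)-\pi(p')\|<R_s^{-5/N}\,2^{-s}N^{-1}\|\pi_s(p)-\pi_s(p')\|$$
has probability at most $R_s^{-5}$. Since $\sum_sR_s^{-1}<1$, some choice avoids all these events. Finally, $N2^sR_s^{10/N}\le R_s^\varepsilon$. ∎

**Labels.** A *label* is a triple $\gamma=(F,j,Q)$. Here $F$ is a used family, $0\le j\le H$, and $Q$ is a half-open cube of the grid $vq^j\mathbb Z^N$ that contains the image of a centre of $F$. Let $|\gamma|$ be the number of these centres.

The grids are nested, so each label of depth $j<H$ has a *parent* of depth $j+1$. Each label has at most $q^N$ children. Labels of depth $H$ are *top* labels, and their cubes have side at least $DR^9$.

Put
$$a_\gamma=R^{6\varepsilon}\,(v/D)\,|\gamma|^{1/\kappa}.$$
We *keep* $\gamma$ if $a_\gamma\ge R^\varepsilon$. Ancestors of kept labels are kept.

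**Amplitudes.** For $m\in\mathbb Z$, put $r_m=\exp((1+\varepsilon)^m)$ and $u_m=r_m^{1-g}$. The intervals $[u_m,r_m]$ are the *windows*. For $r\ge1$, let
$$\lambda(r)=\text{length of }\ [0,\log r]\setminus\bigcup_m[\log u_m,\log r_m].$$
The function $\lambda$ is continuous, nondecreasing, and constant on each window. Summing a geometric series gives $(1-\varepsilon/2)\log r\le\lambda(r)\le\log r$.

For each kept label choose $A_\gamma$ with $\lambda(A_\gamma)=\log a_\gamma$. Then $a_\gamma\le A_\gamma\le a_\gamma^{1+\varepsilon}$. The bound on the number of centres gives $a_\gamma\le R^3$ and $a_\gamma\le R^{8\varepsilon}v/W^{1/k}$. With (3), this yields
$$A_\gamma\le\min(R^4,w).\tag{7}$$

Let $m_\gamma=1$ if $A_\gamma\le w/M$, and $m_\gamma=M$ otherwise. The *step* $S_\gamma=A_\gamma/m_\gamma$ satisfies
$$R^\varepsilon\le S_\gamma\le w/M,\qquad\text{and}\qquad S_\gamma\ge w/M^2\ge R^{c/2}\ \text{ if }m_\gamma=M.\tag{8}$$

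**Cutoff functions.** Let $\gamma$ be a kept label of depth $j$. For each of its centres $p$, choose $m_\gamma$ clean intervals in the wall of $(p,j)$. Consider the function of $\operatorname{dist}(p,\cdot)$ that starts at $m_\gamma$, falls linearly by $1$ across each chosen interval, and is constant elsewhere. Let $z_\gamma$ be the maximum of these functions over the centres of $\gamma$. It is $(2M/w)$-Lipschitz.

At a node $y$, we call $\gamma$

- *present* if $z_\gamma(y)>0$;
- *full* if $z_\gamma(y)=m_\gamma$;
- *moving* if $z_\gamma(y)\notin\mathbb Z$.

We will use three facts.

- **(P1)** If $\gamma$ is present at $y$, all its proper ancestors are full at $y$.
- **(P2)** If $\gamma$ is present at $y$, its cube is within $(H+3)v$ of $\pi(y)$. So each family has $O(1)$ labels present at $y$.
- **(P3)** At most $k-1$ labels are moving at $y$.

The first two follow from the radii of the shells. For (P3), $k$ moving labels would place $y$ in clean intervals of $k$ distinct shells. If $b$ is one of highest stage, then $y\in Z_b$, which contradicts cleanliness.

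**Coordinates.** The *kind* of a label consists of its family, its depth, and the position of its cube within its parent's cube, if it has a parent. Number all possible kinds $1,2,\dots$ in order of stage. A kind of stage $s$ receives a number $\iota\le q_s^{N+1}$. Give each kept label of this kind the *height*
$$h_\gamma=\iota^{1/\zeta}\le R^\varepsilon\le S_\gamma.$$

Let $\sigma(z)$ equal the nearest integer when $z$ is within $1/3$ of an integer, and interpolate linearly in between. Write $\langle z\rangle$ for the distance from $z$ to $\mathbb Z$. Define
$$\varphi_\gamma=S_\gamma\,\sigma(z_\gamma),\qquad\psi_\gamma=h_\gamma\min(1,3\langle z_\gamma\rangle).$$
By (P3), at most $k-1$ of the numbers $\psi_\gamma(y)$ are nonzero. Let $\Psi(y)\in\mathbb R^{k-1}$ list them in decreasing order, padded with zeros. Finally, put
$$\rho(x,y)=\max\Big(\|\Psi(x)-\Psi(y)\|,\ \max_{\gamma\text{ kept}}|\varphi_\gamma(x)-\varphi_\gamma(y)|\Big).$$

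The coordinate $\varphi_\gamma$ can lie strictly between two multiples of its step only when $\Psi$ records the height $h_\gamma$. This will limit the number of coordinates that vary in a small ball.

**Lemma 5.**

1. $\rho\le6\operatorname{dist}$.
2. If $\operatorname{dist}(x,y)\ge D'$, then $\rho(x,y)\ge(\operatorname{dist}(x,y)/D)^{1+2\varepsilon}$.
3. Let $Y$ have $\rho$-diameter less than $R_1^\varepsilon$. With respect to $\operatorname{dist}$, its diameter is less than $D'$, and its $t$-separated subsets have size at most $C(D/t)^{k+1/3}$ for $1/2\le t\le D'$.

*Proof.* By (8), every $\varphi_\gamma$ and $\psi_\gamma$ is $6$-Lipschitz. Sorting is $1$-Lipschitz in the maximum norm. This proves part 1.

Suppose Lemma 2(a) holds for $x$ and $t$, and let $\gamma$ be the depth-$0$ label of the centre it provides. If $\gamma$ is kept, it is full at $x$. By Lemma 4, the nodes at which it is present form a set of diameter at most
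$$vR^\varepsilon+6v<t.\tag{9}$$

For part 2, take $t=\operatorname{dist}(x,y)$. Alternative (a) holds, and $a_\gamma\ge R^{2\varepsilon}t/D$. So $\gamma$ is kept, and by (9) it is not present at $y$. Since $R\ge t/D$, we get $\rho(x,y)\ge A_\gamma\ge(t/D)^{1+2\varepsilon}$.

In part 3, the diameter bound follows from part 2. Consider a $t$-separated subset with at least two nodes. Those satisfying Lemma 2(b) have disjoint balls $B(x,t/2)$, so there are at most $C(D/t)^{k+1/3}$ of them.

Now count the nodes satisfying (a) with a given family. They have distinct centres. A kept label that is full at one node of $Y$ is present throughout $Y$. By (9), the depth-$0$ labels of these centres are therefore not kept.

For each such centre, take its highest label $\gamma$ that is not kept. Either $\gamma$ is a top label whose cube is within $2v$ of $\pi(Y)$, or its parent is present throughout $Y$. There are thus $O(q^N)$ possible labels $\gamma$. Each has
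$$|\gamma|<(R^{-5\varepsilon}D/v)^\kappa\le(R^{-\varepsilon}D/t)^\kappa.$$
The family contributes $O(R^{-\varepsilon/2}(D/t)^\kappa)$ nodes. Each stage has $O(1)$ families, so the sum over all families is $O((D/t)^\kappa)$. Since $D/t\ge1/R_1$, this is at most $C(D/t)^{k+1/3}$. ∎

### B.4 Packing Numbers

Let $P(r,r')$ be the largest size of an $r'$-separated subset of a ball of radius $r$, both taken with respect to $\rho$.

**Lemma 6.** There is a constant $r_*$, independent of $q_1$, such that for $r\ge r_*$ and $\sqrt r\le r'\le r$,
$$P(r,r')\le r^\delta(r/r')^{d-\varepsilon}.$$
If $r$ and $r'$ also lie in the same window, then $P(r,r')\le r^\delta(r/r')^{k-1}$.

*Proof.* Let $Y$ be the $\rho$-ball of radius $r$ around $x$. Put $E=\exp(\kappa(\lambda(r)-\lambda(r')))$. We will partition $Y$ into
$$O\big(r^{k\zeta}E\,(r/r')^{k-1}\big)\tag{10}$$
sets of $\rho$-diameter at most $r'$. This suffices, because $E\le(r/r')^{k-\varepsilon}$ in general and $E=1$ within a window.

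Call a kept label *visible* if $A_\gamma>r'$ and it is present somewhere in $Y$. For every other kept label, $\varphi_\gamma$ and $\psi_\gamma$ take values in $[0,r']$ on $Y$.

By (7), a visible label has $R^8\ge r$. By Lemma 5, $Y$ then has $\operatorname{dist}$-diameter at most $D\max(R_1,2r)\le DR^9$. Hence each family has $O(1)$ visible top labels.

Call a visible label *coarse* if $R^\varepsilon>2r$, and *fine* otherwise. Fine labels belong to $O(1)$ stages, and these stages satisfy $q^N=O(r^\zeta)$.

Call a visible label *free* at $y$ if either of the following holds:

- it is moving at $y$;
- it is present but not full at $y$, and $R^{c/2}\le2r$.

**Claim.** At most $k-1$ labels are free at any $y\in Y$.

Suppose $k$ labels are free. For each, take a centre attaining the maximum that defines $z_\gamma(y)$. This places $y$ in the walls of $k$ distinct shells. Let $b$ be one of highest stage $s$. Since $y\in Z_b$, the label of $b$ is not moving. Therefore $R_s^{c/2}\le2r$.

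Let $w_0$ be the smallest of the $k$ wall lengths. By (3), $w_0\ge r^{c/8}$. The ball $B(y,w_0)$ lies in all $k$ shells, and hence in $Z_b$. Now (1) and Lemma 3 give
$$r^{c\eta/8}\le M_s\le(2r)^{98k^2\varepsilon/c}\le(2r)^{c\eta/10}.$$
This is false for large $r$, which proves the claim.

We classify each $y\in Y$ by three pieces of data.

**(i) The fine labels present at $y$, each marked as free, full or neither.**

First we count all fine labels. Given one, $\gamma$, let $\gamma'$ be the highest label among $\gamma$ and its ancestors with amplitude at most $r$. If there is none, put $\gamma'=\gamma$.

Either $\gamma'$ is a visible top label, or its parent has amplitude greater than $r$. In the second case the parent is full somewhere in $Y$ by (P1), so it is present at $x$. By (P2), there are $O(r^\zeta)$ choices of $\gamma'$.

If $\gamma'\ne\gamma$, then $A_\gamma>r'$ and $A_{\gamma'}\le r$ imply $|\gamma'|/|\gamma|\le E$. Labels of one family and depth have disjoint sets of centres. So each $\gamma'$ accounts for $O(E)$ labels, and there are $O(r^\zeta E)$ fine labels in total.

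Among the fine labels present at $y$, choose one with the smallest cube. By (P2), this choice leaves only $O(1)$ candidates for the others. Hence (i) has $O(r^\zeta E)$ possibilities.

**(ii) The coarse labels with $\langle z_\gamma(y)\rangle>1/3$.**

For such a label, $h_\gamma$ is an entry of $\Psi(y)$. It is therefore within $r$ of an entry of $\Psi(x)$. An interval of length $2r$ contains at most $(2r)^\zeta+1$ numbers of the form $\iota^{1/\zeta}$. So there are $O(r^\zeta)$ possible kinds.

Given its kind, a label below the top is determined by its parent. This parent is full at $y$ and has amplitude greater than $r$, so it is present at $x$. Each kind thus allows $O(1)$ labels, and the same holds for top labels. By (P3), (ii) has $O(r^{(k-1)\zeta})$ possibilities.

**(iii) Approximate values for the free labels.**

For a free label named in (i) or (ii), record the square of an $r'$-grid that contains $(\varphi_\gamma(y),\psi_\gamma(y))$. This point lies on the horizontal line at height $h_\gamma$, or on a vertical segment of length $h_\gamma\le S_\gamma$ above a multiple of $S_\gamma$. Its first coordinate is within $r$ of $\varphi_\gamma(x)$, and its second is within $r$ of $0$ or of an entry of $\Psi(x)$. These constraints confine it to $O(1)$ curves of length $O(r)$. So there are $O(r/r')$ possible squares.

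For any other free label, record only the interval of an $r'$-grid that contains $\psi_\gamma(y)$, without naming the label. Again there are $O(r/r')$ choices. By the claim, (iii) has $O((r/r')^{k-1})$ possibilities.

The three counts multiply to (10). Suppose now that $y$ and $y'$ have the same data. For each visible label, one of three cases occurs.

- The value of $\varphi_\gamma$ was recorded to within $r'$.
- The label is absent at both nodes, or full at both.
- Both values of $\varphi_\gamma$ are multiples of $S_\gamma$, and $S_\gamma>2r$ by (8). Both are within $r$ of $\varphi_\gamma(x)$, so they are equal.

Finally, the values $\psi_\gamma$ of the free labels at $y$ and $y'$ can be matched to within $r'$. All other values $\psi_\gamma$ lie in $[0,r']$. Hence $\|\Psi(y)-\Psi(y')\|\le r'$, and so $\rho(y,y')\le r'$. ∎

### B.5 Separating Distant Nodes

In this subsection, all balls, nets and Lipschitz constants refer to $\rho$. We use the local lemma [18]: if each of finitely many events has probability at most $p$ and is mutually independent of all but at most $\Delta$ others, and $ep(\Delta+1)\le1$, then all the events can be avoided.

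**Lemma 7.** There are a constant $C_0$, independent of $q_1$, and a $1$-Lipschitz map $f:V\to\mathbb R^d$ such that
$$\|f(x)-f(y)\|\ge\max\big(1,\ \tfrac14\rho(x,y)^{1/(1+2\varepsilon)}\big)\qquad\text{whenever }\rho(x,y)\ge C_0.$$

*Proof.* For a scale $t$, fix a $t$-net $\mathcal N_t$. A *layer* at scale $t$ is a map
$$x\longmapsto t^{1-2\delta}\sum_{z\in\mathcal N_t}b_{t,z}(x)\,\xi_{t,z},\qquad\xi_{t,z}\in[-1,1]^d,$$
where $b_{t,z}(x)=\min(1,\max(0,2-\rho(x,z)/t))$. By Lemma 6, $O(t^\delta)$ terms are nonzero at any node. A layer therefore has norm $O(t^{1-\delta})$ and Lipschitz constant $O(t^{-\delta})$.

*Block* $m$ consists of the scales $2^jr_m\le u_{m+1}$ with $j\ge0$. We use blocks $m\ge m_0$, where $m_0$ is a large constant. Successive scales differ by a factor of at least $2$. Hence, whatever the coefficients, every sum of layers is $1$-Lipschitz, and every sum of layers at scales at most $t$ has norm at most $t$.

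We choose the blocks in decreasing order. Writing $f_m$ for the sum of the blocks numbered $m$ and above, we maintain
$$\rho(x,y)\ge4r_m\quad\Longrightarrow\quad\|f_m(x)-f_m(y)\|\ge3u_m.\tag{11}$$
For large $m$ this is vacuous, and we take $f_m=0$.

Suppose $f_{m+1}$ has been chosen. Abbreviate $r=r_m$, $u=u_m$, $r^+=r_{m+1}$ and $u^+=u_{m+1}$. Pairs with $\rho\ge4r^+$ remain at least $u^+\ge3u$ apart, whatever we do next. We treat the other pairs in two steps.

**Step 1: spreading.** Choose the coefficients at all scales $t\ge2r$ of block $m$ independently and uniformly. Let $f'$ be $f_{m+1}$ plus these layers. Say that $z,z'\in\mathcal N_r$, possibly equal, *conflict* if
$$\rho(z,z')\le5r^+\qquad\text{and}\qquad\|f'(z)-f'(z')\|\le5r.$$

Fix $y_0\in\mathcal N_r$, and distinct other net points $y_1,\dots,y_h$ within $5r^+$ of it. Put $\Delta_i=\rho(y_i,\{y_0,\dots,y_{i-1}\})$.

When $\Delta_i\ge6r$, take the largest scale $t$ of the block with $3t\le\Delta_i$. Then $t\ge2r$ and $t\ge\min(\Delta_i/6,u^+/2)$. Some function $b_{t,z}$ equals $1$ at $y_i$ and vanishes at all earlier points. Its coefficient does not affect the earlier conflicts. Given all other coefficients, $y_i$ conflicts with $y_0$ with probability at most $(5r/t^{1-2\delta})^d$.

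Integrating these coefficients in reverse order gives
$$\Pr[y_1,\dots,y_h\text{ all conflict with }y_0]\le\prod_ip(\Delta_i),$$
where
$$p(\Delta)=r^{5d\delta}\big((r/\Delta)^d+(r/u^+)^d\big).$$
Indices with $\Delta_i<6r$ cause no difficulty, since then $p(\Delta_i)\ge1$.

We have $u^+/r\ge r^{\varepsilon-2g}$ and $\varepsilon(d-\varepsilon)\le d(\varepsilon-2g)$. Let $y'$ be any net point in $B(y_0,5r^+)$. Applying Lemma 6 to dyadic annuli around $y'$ gives
$$\sum_{y\ne y'}p(\rho(y,y'))\le S:=r^{(5d+3)\delta},$$
where $y$ ranges over the net points of that ball.

Let $Z$ count the net points other than $y_0$ that conflict with $y_0$. Given the earlier points, the sum of $p(\Delta_i)$ over the choices of $y_i$ is at most $iS$. Thus $\mathbb E\binom Zh\le S^h$, and consequently
$$\mathbb E\Big(1+\frac1{2S}\Big)^Z\le2,\qquad\Pr[Z\ge Sr^\delta]\le2\exp(-r^\delta/4).$$
This event depends only on coefficients centred within $7r^+$ of $y_0$. By Lemma 6, it shares coefficients with at most $r^d$ other such events. By the local lemma, we can fix $f'$ so that every net point has at most $1+r^{(5d+4)\delta}$ conflicts.

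**Step 2: removing collisions.** Choose the layer at scale $r$ independently and uniformly, and add it to $f'$ to obtain $f_m$. Call a conflicting pair $z,z'$ *bad* if some $x\in B(z,r)$ and $y\in B(z',r)$ violate (11).

Fix a $u$-net in each of these balls. Since $[u,r]$ is a window, each net has at most $r^\delta(r/u)^{k-1}$ points. A violation gives net points $x',y'$ with $\rho(x',y')\ge3r$ and $\|f_m(x')-f_m(y')\|<5u$.

Some $b_{r,z''}$ equals $1$ at $x'$ and $0$ at $y'$. So the pair $z,z'$ is bad with probability at most
$$r^{2\delta}(r/u)^{2k-2}\big(5u/r^{1-2\delta}\big)^d=5^dr^{(2d+2)\delta-g}.$$
Here we used $d=2k-1$ and $r/u=r^g$.

Two such events share coefficients only if they have endpoints within $6r$ of each other. By Step 1 and Lemma 6, each event shares coefficients with at most $r^{(5d+6)\delta}$ others. Since $g\ge10d\delta\ge(7d+9)\delta$, the local lemma gives a choice with no bad pair.

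Now take $x,y$ with $4r\le\rho(x,y)<4r^+$, and choose points of $\mathcal N_r$ within $r$ of them. If these net points conflict, (11) holds by construction. Otherwise $\|f'(x)-f'(y)\|>3r$. The last layer has norm at most $r$, so the separation remains at least $r\ge3u$. This completes the induction.

Put $f=f_{m_0}$ and $C_0=4r_{m_0}$. If $4r_m\le\rho(x,y)<4r_{m+1}$ with $m\ge m_0$, then
$$\|f(x)-f(y)\|\ge u_m\ge\big(\rho(x,y)/4\big)^{(1-g)/(1+\varepsilon)}.$$
The lemma follows because $u_m\ge1$ and $(1-g)/(1+\varepsilon)\ge1/(1+2\varepsilon)$. ∎

### B.6 Separating the Remaining Nodes

We now return to the metric $\operatorname{dist}$.

**Lemma 8.** Every set $Y$ as in part 3 of Lemma 5 has a noncontracting map into $[0,CD]^d$.

*Proof.* Take nets of $Y$ at the scales $t_j=2^{-j}D'$, $j\ge0$, stopping when $1/2\le t_j<1$. The first net is a single point and the last is $Y$. Form a tree by joining each point of level $j+1$ to a point of level $j$ within distance $t_j$. Two leaves whose last common ancestor is at level $j$ have distance at most $4t_j$.

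Put $b=k+1/2<d$. Give each edge from level $j$ to level $j+1$ the length $2^{-jb}$. By Lemma 5, the total length is at most $C$. Normalized visiting times in a depth-first tour therefore give $\tau:Y\to[0,1)$ with
$$|\tau(x)-\tau(y)|\ge C^{-1}(\operatorname{dist}(x,y)/D)^b.$$

Choose an integer $m\ge2$ with $m^d\ge(2m)^b$. Expand $\tau(x)$ in base $m^d$, and regard its $i$th digit as a vector $e_i(x)\in\{0,\dots,m-1\}^d$. Put
$$\chi(x)=\sum_{i\ge1}2e_i(x)(2m)^{-i}\in[0,1]^d.$$
If the expansions for $x$ and $y$ first differ at digit $i$, then
$$\|\chi(x)-\chi(y)\|\ge(2m)^{-i}\ge\frac{|\tau(x)-\tau(y)|^{1/b}}{2m}.$$
Multiplying $\chi$ by $CD$ proves the lemma. ∎

**Completion of the proof.** Choose $q_1$ large enough that $R_1^\varepsilon>C_0$. Take $f$ from Lemma 7, and partition $V$ according to the value of $\lfloor f(x)\rfloor\in\mathbb Z^d$. Each part has $\rho$-diameter less than $C_0$. Lemma 8 gives a map $\chi:V\to[0,C_1D]^d$ that is noncontracting on each part. For a large constant $K$, define
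$$\mathcal M(x)=KD\lfloor f(x)\rfloor+\chi(x).$$

For $x\ne y$ we have $\operatorname{dist}(x,y)\ge1$. Lemmas 5 and 7 therefore give
$$\|\mathcal M(x)-\mathcal M(y)\|\le KD\big(6\operatorname{dist}(x,y)+1\big)+C_1D\le(7K+C_1)D\operatorname{dist}(x,y).$$

Within a part, $\mathcal M$ is noncontracting. For nodes in different parts, put $z=\|\lfloor f(x)\rfloor-\lfloor f(y)\rfloor\|\ge1$. The same two lemmas give
$$\operatorname{dist}(x,y)\le\max\big(D',\,4D\|f(x)-f(y)\|\big)\le\max(R_1,8)\,Dz.$$
On the other hand, $\|\mathcal M(x)-\mathcal M(y)\|\ge(K-C_1)Dz$. So $\mathcal M$ is noncontracting when $K=C_1+\max(R_1,8)$. Its distortion is at most $C(k,\eta)D=C(k,\eta)\,n^{1/k}$. ∎

## Appendix C. Proofs of the Corollaries

*Proof of Corollary 1.* We may assume $\eta\le1$. Rescale so that the smallest positive distance is $1$, and give every point the weight $\Phi^\eta$. Condition (1) holds, with total weight $n\Phi^\eta$. Apply Theorem 2 with $k=\lceil d/2\rceil$. ∎

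*Proof of Corollary 2.* Normalize the encoder of Theorem 1 to be noncontracting and $\alpha$-Lipschitz. For a target $y$, the function $y\circ\mathcal M^{-1}$ is $1$-Lipschitz on the image. It extends to a $1$-Lipschitz function on $\mathbb R^d$, which proves the first property.

For the second, let $u$ be a training node nearest to $x$ in the embedding, and $u^*$ one nearest in the graph. Then
$$|y(x)-y(u)|\le\|\mathcal M(x)-\mathcal M(u)\|_2\le\|\mathcal M(x)-\mathcal M(u^*)\|_2\le\alpha\operatorname{dist}(x,V_0).$$

Finally, suppose an encoder has the first property. Applying it to the targets $\operatorname{dist}(\cdot,u)$, for all $u\in V$, shows that its distortion is at most $\alpha$. The last assertion then follows from the lower bound in Theorem 1. ∎
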